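\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{exa}{Example}
\newtheorem*{notation}{Notations}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ee}{\mathrm e}
\newcommand{\dt}{\,\mathrm dt}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{Eradicating SIS epidemics by pinning infected individuals:\\ a recurrence criterion for worst-case contacts on transitive networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks whether feedback pinning of infected individuals can end an epidemic. A stochastic SIS process on a network of bounded degree is combined with a Laplacian-coupled behavior system. Detected cases are pinned to a fully protective target, and the susceptibility of an individual is at most its distance from this target. For infinite vertex-transitive networks we prove a dichotomy. If the network is recurrent, then for every infection rate and every detection probability $p>0$, strong enough coupling and gain keep the mean outbreak size at most $16/p^2$ per initial case, for all contact patterns. If it is transient, then for linear behavior dynamics there are one infection rate and one deterministic activity schedule under which the epidemic survives every coupling and gain with positive probability, even when all cases are pinned. On the square lattice with large coupling $c$, gain at least $4c$ and all cases detected, the worst-case epidemic threshold has order $(\log c)^2$. Survival with all individuals permanently active is proved for nonamenable networks at large coupling and infection rate, and is left open on $\Z^3$.
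\end{abstract}

\end{frontmatter}

\section{Introduction}

The links of a social network carry both infections and habits. A person who falls ill changes behavior, the neighbors partly imitate the change, and their caution slows the disease. Synchronization and epidemic spreading on complex networks therefore act on each other, and it is natural to try to control the second through the first.

In~\cite{Li11}, an adaptive coupling driven by the epidemic was introduced. Models with influence in both directions followed in~\cite{Li12}, and quenched mean-field versions in~\cite{Sun}. Yang, Xu, Feng and Fu~\cite{Yang} then brought in pinning control~\cite{Chen}. Their controllers are switched on by the infection, and the Laplacian coupling passes the target behavior to the rest of the population. They gave conditions for synchronization while the disease is endemic. The purpose of such control is to resist the disease, however, and it remained unknown whether it can remove it.

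Mean-field theory suggests that it cannot. A gain proportional to the infection probability vanishes at the disease-free state and leaves the linear threshold unchanged; see~\cite{Paarporn} for the same effect with prevalence-based awareness. On the other hand, the approximations and simulations of Funk et al.~\cite{Funk} indicate that awareness which spreads locally from cases can stop an outbreak. Theirs is the closest earlier idea to ours. Rigorous results exist for stochastic models with avoidance of infected neighbors or isolation~\cite{CSW,HW}, where the response is confined to a case and its edges. Survival under a non-local, non-monotone interaction was proved in~\cite{MP} for branching walks with an exponentially decaying competition kernel. In our problem the kernel is a Green function, which is not summable in the limit of strong coupling. We know of no earlier characterization of the networks on which such a response can overcome every infection rate.

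Motivated by this question, we keep the infection-triggered controllers of~\cite{Yang} and change three things. The epidemic is the exact stochastic process. The coupling strength is a parameter. The target behavior is protective, so that susceptibility is bounded by the synchronization error. Apart from this bound the contact pattern is treated as unknown.

Our contributions are the following. Firstly, we prove extinction criteria in terms of the Green function, valid on all networks of bounded degree and uniform in their size. One of them allows an arbitrarily small fraction of detected cases (Theorems~\ref{thm:p} and~\ref{thm:log}). Secondly, we prove that no coupling and no gain suffice against a suitable activity schedule and a large infection rate, if the Green function decays like $(\log r)^{-1-\varepsilon}$ or faster and a cut condition holds (Theorem~\ref{thm:surv}). On the square lattice we find the exact order of the worst-case threshold (Theorem~\ref{thm:plane}). Finally, we deduce that on an infinite vertex-transitive network, eradication can be guaranteed at every infection rate if and only if the random walk is recurrent (Theorem~\ref{thm:main}).

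Section~2 gives the models and the known results that we use. Section~3 contains the theorems and their proofs. Section~4 presents examples, and Section~5 concludes.

\begin{notation}
The network is a connected graph with finite or countable node set $\mathcal V$, degrees at most $\Delta\ge2$, adjacency matrix $A=(a_{ij})$, Laplacian $L=(l_{ij})$ and distance $\dist$. The random walk $X_t$ with generator $-L$ has law $P_i$ when started from $i$, and $\tau_B$ is its hitting time of $B$. The network is recurrent or transient according as this walk is. $\E$ refers to the epidemic, and $\|\cdot\|$ is the Euclidean norm. The positive constants $\kappa,C$ may change from line to line.
\end{notation}

\section{Models and Preliminaries}

\subsection{Mathematical models}

\subsection*{A. Behavior network}

The behavior of individual $i$ is a vector $x_i(t)$ satisfying
\begin{equation}\label{eq:x}
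\dot x_i=f(x_i)-c\sum_jl_{ij}x_j+u_i(t),\qquad i\in\mathcal V,
\end{equation}
where $c>0$ and $f$ is locally Lipschitz. The target $s(t)$ is continuously differentiable, and $e_i=x_i-s$. We fix $\mu>0$ and assume that $\|e_i(0)\|\le1$ and
\begin{equation}\label{eq:H}
(x-s)^T(f(x)-\dot s)\le\mu\|x-s\|\,(1-\|x-s\|)\qquad\text{for all }x,t.
\end{equation}
After a change of units this covers $f(x)=-\mu x+(\text{a bounded term})$ with $\dot s=f(s)$, as in the first example of~\cite{Yang}. The extreme case is the \emph{habit model}: $x_i$ is scalar, $s=0$, $f(x)=\mu(1-x)$ and $x_i(0)=1$. In it, individuals left alone return to the unprotected behavior $1$.

\subsection*{B. Stochastic SIS model}

Let $\xi_t$ be the infected set, with $\xi_0$ finite. Infected nodes recover at rate $1$, and a susceptible node $i$ is infected at rate
\[
\lambda\varphi_i(t)\sum_{j\in\xi_t}a_{ij}.
\]
We use independent Poisson processes on the whole time axis: recovery marks of rate $1$ at each node, and arrows of rate $\lambda$ on each directed edge. Each arrow has a uniform label in $[0,1]$. An arrow from an infected node to a susceptible node $i$ transmits if its label is at most $\varphi_i(t)$. A \emph{case} is one infectious period of one node.

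\subsection*{C. Epidemic model with pinning control}

Each case is detected at its onset, independently, with probability $p\in(0,1]$. Let $\chi_i(t)=1$ while $i$ is a detected case, and $\chi_i(t)=0$ otherwise. The two systems are linked by
\begin{equation}\label{eq:link}
u_i(t)=-d\,\chi_i(t)\,e_i(t),\qquad 0\le\varphi_i(t)\le\|e_i(t)\|.
\end{equation}
Any predictable $\varphi$ satisfying~\eqref{eq:link} is called \emph{admissible}. In the survival results we use the habit model, where $0\le x_i\le1$, with $\varphi_i(t)=\omega_i(t)x_i(t)$. The \emph{schedule} $\omega_i(t)\in\{0,1\}$ is deterministic, and $i$ is \emph{active} when $\omega_i(t)=1$.

\begin{remark}
Take the habit model on a finite network with all nodes active, and replace the indicators by probabilities. The linearization at the disease-free state is $\dot\rho=(\lambda A-I)\rho$ for every $c$ and $d$. Thus quenched mean-field theory does not see the effect proved below.
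\end{remark}

\subsection{Preliminaries}

\begin{definition}
The Green function at coupling $c$ is
\[
G_c(i,j)=\Big(L+\frac\mu cI\Big)^{-1}(i,j)=\int_0^\infty\ee^{-\mu t/c}P_i(X_t=j)\dt .
\]
Its row sums equal $c/\mu$. We put $G=\lim_{c\to\infty}G_c$ and $g_c(r)=\inf\{G_c(i,j):\dist(i,j)\le r\}$.
\end{definition}

\begin{definition}
The epidemic is \emph{contained with constant $K$} if, for all dynamics satisfying~\eqref{eq:H}, all admissible $\varphi$ and all finite $\xi_0$,
\[
\E[\text{total number of cases}]\le K|\xi_0|,\qquad \E|\xi_t|\le K|\xi_0|\,\ee^{-t/K}.
\]
For $p=1$, the \emph{worst-case threshold} $\Lambda(c,d)$ is the supremum of the $\lambda$ for which the epidemic dies out almost surely for all these choices.
\end{definition}

\begin{lemma}[{\cite[Sections 5 and 14]{Woess}}]\label{lem:woess}
On a transient vertex-transitive network, balls of radius $r$ have at least $\kappa r^3$ nodes, every finite set $U$ has at least $\kappa|U|^{2/3}$ boundary edges, and the $n$-step transition probabilities of simple random walk are at most $Cn^{-3/2}$.
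\end{lemma}

\begin{lemma}[\cite{LSS,Dirr}]\label{lem:perc}
(i) On a graph of bounded degree, a percolation with a fixed range of dependence dominates independent percolation of any given density less than $1$, provided its marginals are close enough to $1$.

(ii) For independent site percolation on $\Z^2$ with density close enough to $1$, there is a random $F:\Z\to\{1,2,\dots\}$ such that all sites $(F(n),n)$ are open, $|F(n+1)-F(n)|\le1$, and $F(n)>k$ has probability at most $C2^{-k}$.
\end{lemma}

\begin{lemma}[\cite{LL}]\label{lem:plane}
On $\Z^2$, $P_i(X_t=j)\ge\kappa/t$ for $t\ge1+\dist(i,j)^2$. There is a function $\mathfrak a(x)=\frac2\pi\log(1+\|x\|)+O(1)$ which is harmonic off the origin.
\end{lemma}

\section{Main Results}

A pinned node emits protective behavior. On a recurrent network with strong coupling, one such node protects a large neighborhood almost completely. On a transient network the protection escapes to infinity, and a sufficiently thin epidemic is hardly affected.

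\subsection{Containment of the epidemic}

\begin{lemma}\label{lem:flux}
Let $d\ge c\Delta$, and let $v$ solve $\dot v_i=\mu(1-v_i)-c(Lv)_i-c\Delta\chi_iv_i$ with $v_i(0)=1$. Then $\|e_i\|\le v_i\le1$. For all nodes $o,j$ and every time interval $I$ of length $T$,
\begin{align}
\Delta\int_I\sum_iG_c(o,i)\chi_iv_i\dt&\le T+\frac1\mu,\label{eq:flux}\\
\int_I\sum_ia_{ij}v_i\dt&\le\frac1c+2\Delta\int_Iv_j\dt.\label{eq:nbr}
\end{align}
\end{lemma}

\begin{proof}
By~\eqref{eq:H}, for almost every $t$,
\[
\frac{\mathrm d}{\mathrm dt}\|e_i\|\le\mu(1-\|e_i\|)-c\sum_jl_{ij}\|e_j\|-c\Delta\chi_i\|e_i\|.
\]
The comparison principle for cooperative linear systems gives $\|e_i\|\le v_i\le1$. The function $Y=\sum_iG_c(o,i)(1-v_i)$ lies in $[0,c/\mu]$ and satisfies
\[
\dot Y=-c(1-v_o)+c\Delta\sum_iG_c(o,i)\chi_iv_i .
\]
Integration gives~\eqref{eq:flux}. Integrating $c\sum_ia_{ij}v_i\le\dot v_j+2c\Delta v_j$ gives~\eqref{eq:nbr}.
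\end{proof}

Consider a case in progress at a stopping time. Its \emph{$r$-family} consists of this case and its descendants in the next $r$ generations, through transmissions after that time. A \emph{birth} is the onset of a new member, and a member is \emph{alive} until it recovers. All members lie within distance $r$ of the founder. The mean number of births is finite, being at most $\sum_{k\le r}(\lambda\Delta)^k$.

\begin{lemma}\label{lem:gen}
If the conditional mean number of births in an $r$-family is always at most $K\le r/2$, then the epidemic is contained with constant $2K+2$.
\end{lemma}

\begin{proof}
Let the cases in progress at time $t$ form generation $0$, and let $m_k$ be the mean size of generation $k$. Applying the hypothesis to each case of generation $k$ gives $m_{k+1}+\dots+m_{k+r}\le Km_k$. Summing over $0\le k\le n$ yields $r\sum_{k=r}^nm_k\le K\sum_{k=0}^nm_k$. Hence
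\[
\sum_{k\ge r}m_k\le\sum_{k<r}m_k\le(K+1)m_0 .
\]
For $t=0$ this bounds the outbreak size. Every case ends with one recovery, so $\sum_km_k$ equals $H(t)=\int_t^\infty\E|\xi_{t'}|\,\mathrm dt'$. Therefore $\E|\xi_t|\le H(t)\le-(2K+2)H'(t)$, which gives the exponential bound.
\end{proof}

\subsection*{A. Pinning a fraction of the cases}

\begin{theorem}\label{thm:p}
For all $\lambda>0$ and $p\in(0,1]$ there is $g^*=g^*(\lambda,p,\Delta,\mu)$ such that, on every network with $g_c(0)\ge g^*$ and for every $d\ge c\Delta$, the epidemic is contained with constant $16/p^2$.
\end{theorem}

\begin{proof}
Let $r=\lceil14/p^2\rceil$ and consider an $r$-family. Let $N$ be its number of births, and $N'$ the number of those that occur while some detected member is alive.

Suppose that a detected member at node $j$ is alive during an interval $I$ of length $T$. By~\eqref{eq:flux}, $\Delta g_c(0)\int_Iv_j\dt\le T+1/\mu$. Iterating~\eqref{eq:nbr} and using $1/c\le1/(\mu g_c(0))$, we get
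\[
\int_I\sum_{\dist(i,j)\le2r}v_i\dt\le C(r,\Delta,\mu)\,\frac{T+1}{g_c(0)} .
\]
Node $i$ is infected at rate at most $\lambda\Delta v_i$, and $T$ has conditional mean $1$. Summing over the detected members gives $\E N'\le\varepsilon(1+\E N)$, where $\varepsilon=C'(r,\Delta,\mu)\lambda/g_c(0)$.

Let $U$ be the number of undetected living members. Put $\gamma=2/p^2$ and
\[
\phi(U)=U+\gamma\mathbf 1_{U>0},\qquad\psi(U)=\frac1{U+1}\sum_{k=0}^U\phi(k)=\frac U2+\frac{\gamma U}{U+1}.
\]
Take the Lyapunov function $V=\psi(U)$ when a detected member is alive, and $V=\phi(U)$ otherwise. With exactly one detected member alive, the drift of $V$ due to recoveries is
\[
U(\psi(U-1)-\psi(U))+\phi(U)-\psi(U)=0 .
\]
In the other states, recoveries cannot increase $V$. A birth with no detected member alive has $U\ge1$, and it changes $V$ on average by
\[
(1-p)\phi(U+1)+p\psi(U)-\phi(U)\le1-p\Big(\frac{U+1}2+\frac\gamma{U+1}\Big)\le1-p\sqrt{2\gamma}=-1 .
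\]
Any other birth increases $V$ by at most $1+\gamma$. Since $V\ge0$, and initially $V\le1+\gamma$, we obtain
\[
\E N\le1+\gamma+(2+\gamma)\E N' .
\]
Choose $g^*$ so that $(2+\gamma)\varepsilon\le1/2$. Then $\E N\le3+2\gamma\le7/p^2$, and Lemma~\ref{lem:gen} applies.
\end{proof}

\subsection*{B. Pinning all cases}

\begin{theorem}\label{thm:log}
Let $p=1$ and $d\ge c\Delta$. If an integer $r$ with $8<r\le|\mathcal V|$ satisfies
\[
\lambda\le\frac{\mu}{26(1+\mu)}\,g_c(r)\log\frac r8,
\]
then the epidemic is contained with constant $2r$.
\end{theorem}

\begin{proof}
Put $h=2\lambda(1+1/\mu)/g_c(r)$, so that $\ee^{13h}\le r/8$. A ball of radius $r$ has at least $r$ nodes. Hence $g_c(r)\le c/(\mu r)$ and $\lambda/c\le1/10$.

Observe an $r$-family over a unit time interval, conditionally on the past. Let $Z\ge1$ and $Z'$ be the numbers of living members at the two ends, and let $N$ be the number of births. Apply~\eqref{eq:nbr} to each member while it is alive, and then~\eqref{eq:flux} with $o$ at the founder. This shows that the integrated birth rate is at most $h+(Z+N)/10$. Thus
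\[
\E N\le2h+Z/9,\qquad\E Z'\le\ee^{-1}Z+\E N\le Z/2+2h .
\]
All $Z$ members have a recovery mark in the interval with probability $(1-\ee^{-1})^Z$. Given all recovery marks, the arrows are still Poisson, and the integrated rate up to the first birth is at most $h+Z/10$. So $Z'=0$ with probability at least $(1-\ee^{-1})^Z\ee^{-h-Z/10}\ge\ee^{-Z-h}$.

The mean increment of $V=Z+2h\ee^{9h}\mathbf 1_{Z>0}$ is therefore at most
\[
-Z/2+2h(1-\ee^{8h-Z})\le-Z/4 .
\]
Hence the sum of $Z$ over successive unit intervals has mean at most $4(1+2h\ee^{9h})\le4\ee^{11h}$. As $\E N\le(1+2h)Z$, the mean total number of births is at most $4\ee^{13h}\le r/2$. Lemma~\ref{lem:gen} applies.
\end{proof}

\subsection{Survival of the epidemic under control}

We now work with the habit model and a schedule. All estimates in this subsection hold for every $d\ge0$ and every $p$. Additional cases can hinder the epidemic by protecting other nodes, so the usual monotone comparisons are not available. The next two lemmas replace them.

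\begin{lemma}\label{lem:feed}
If every node infected during $[t-\delta,t)$ lies in $B$, then $x_i(t)\ge(1-\ee^{-\mu\delta})P_i(\tau_B>c\delta)$.
\end{lemma}

\begin{proof}
The function $y_i(t')=(1-\ee^{-\mu t'})P_i(\tau_B>ct')$ vanishes on $B$ and at $t'=0$. Off $B$ it satisfies $\dot y\le\mu(1-y)-cLy$. No controller acts off $B$, so $x_i(t-\delta+t')\ge y_i(t')$ by comparison.
\end{proof}

\begin{lemma}\label{lem:relay}
Given $\ell\ge2$, $M\ge1$ and $\varepsilon>0$, there is $\Gamma=\Gamma(\ell,M,\varepsilon,\Delta,\mu)$ with the following property. Let $J$ be a path of $\ell$ nodes, $I=[t,t+M]$, $0<\eta\le1$ and $\lambda\eta\ge\Gamma$. There is an event $\mathcal R(J,I)$ of probability at least $1-\varepsilon$, determined by the marks and arrows in $J\times I$, on which the following holds.

Suppose that $J$ is active during $I$ and has an infected node at time $t$, and that a set $S$ contains all nodes infected during $I$. Call $y\in J$ \emph{exposed} if $P_y(\tau_{S\setminus\{y\}}>c)\ge\eta$. If at least two nodes are exposed, then all exposed nodes are infected at time $t+M$.
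\end{lemma}

\begin{proof}
Let $\delta\le1$ and $\eta'=(1-\ee^{-\mu\delta})\Delta^{-\ell}\eta$. The event $\mathcal R(J,I)$ has two requirements. The recovery marks of $J$ cut $I$ into pieces longer than $2\delta$. Every subinterval of length $\delta$ contains, in each direction, a chain of arrows with labels at most $\eta'$ which crosses $J$ at increasing times. Both hold with probability at least $1-\varepsilon$ if we take $\delta$ small and then $\Gamma$ large.

Suppose that $J$ has an infected node at the start $t_0$ of a piece, say to the left of an exposed node $y$. While $y$ is susceptible, let $j$ be the nearest infected node on its left. Within the piece $j$ can only move right, and the nodes $j+1,\dots,y$ have been susceptible since $t_0$. The walk from $j+1$ goes straight to $y$ with probability at least $\Delta^{-\ell}$. So Lemma~\ref{lem:feed}, with $B=S\setminus\{j+1,\dots,y\}$, gives $x_{j+1}\ge\eta'$ during $[t_0+\delta,t_0+2\delta]$. The chain of arrows in this interval therefore brings the infection to $y$.

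Thus all exposed nodes are infected before the piece ends. The next recovery mark leaves at least one of them infected, and the argument repeats.
\end{proof}

\subsection*{A. Networks with a decaying Green function}

The schedule below is very thin at each instant, and it is redundant at every scale. The repair of rare failures scale by scale follows ideas of G\'acs~\cite{Gacs} and of Bramson, Durrett and Schonmann~\cite{BDS}.

\begin{theorem}\label{thm:surv}
Assume that the network is infinite and that
\begin{itemize}
\item[(A1)] $G(i,j)\le\bar g(\dist(i,j))$, where $\bar g(r)=C_0(\log(2+r))^{-1-\varepsilon}$ for some $C_0,\varepsilon>0$;
\item[(A2)] for every $K$ there is an integer $w\ge1$ such that no set of at most $Kw$ nodes separates a ball of radius $w$ from infinity.
\end{itemize}
Then there are a node $o$, a schedule and $\lambda_0<\infty$ such that, in the habit model, the epidemic started from $o$ survives forever with probability at least $1/2$, for all $\lambda\ge\lambda_0$, $c>0$, $d\ge0$ and $p$.
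\end{theorem}

\begin{proof}
\emph{Step 1: constants.} Choose an integer $m\ge4$ so large that $b=216m+1$ and $\beta=m/2$ satisfy $\beta^{1+\varepsilon}>b$. Take $w$ from (A2) with $K=721$. Take an integer $r_0$ with $721w\Delta\bar g(r_0)\le1/4$, and put $\ell_0=721w\Delta^{r_0+1}$. Let $R_0=0$, $W_0=T_0=1$ and, for $k\ge1$,
\[
R_k=\lceil\ee^{\sigma\beta^k}\rceil,\qquad W_k=bW_{k-1}+\tfrac{b-1}2R_k,\qquad T_k=16b^2R_kT_{k-1}.
\]
Since $\beta^{1+\varepsilon}>b$, we can fix $\sigma$ so large that
\begin{equation}\label{eq:R}
R_1\ge2\ell_0,\qquad R_{k+1}\ge W_k+R_k+6\quad(k\ge0),\qquad721w\Delta\sum_{k\ge1}b^k\bar g(R_k/2)\le\tfrac14 .
\end{equation}
Put $N_k=bT_k/T_{k-1}$, and fix $\nu\ge2$ such that $N_k\le\exp(\nu\beta^{k-1}/4)$ for all $k\ge1$.

\emph{Step 2: the schedule.} Cut a geodesic ray into consecutive \emph{cells} $Q_0,Q_1,\dots$ of $2w+1$ nodes. For $n\in\Z$, \emph{step} $n$ is the time interval $[nM,(n+1)M)$, where $M\ge1$ is chosen below. Let $\theta_k(n)$ be continuous with period $8R_kT_{k-1}$. In the four quarters of a period it equals $0$, rises linearly, equals $R_k$, and falls linearly.

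A \emph{$k$-block} is a real interval of length $W_k$ which moves with $n$. For $k\ge1$ it consists of $b$ sub-blocks, which are $(k-1)$-blocks, separated by gaps whose lengths are alternately $\theta_k(n)$ and $R_k-\theta_k(n)$. The \emph{first} $k$-block is $[2,2+W_k]$, and it is the leftmost sub-block of the first $(k+1)$-block. This defines all blocks. Two blocks \emph{touch} when the gap between them is zero.

A $k$-block has speed at most $\sum_{l>k}1/(2T_{l-1})\le1/T_k$. Among five consecutive $k$-blocks, three consecutive ones have the same parent, and their two gaps add up to $R_{k+1}$. Hence, at any time and for any integer $q\ge1$,
\begin{equation}\label{eq:count}
\text{an interval of length $qR_{k+1}$ meets at most $4(q+1)$ of the $k$-blocks.}
\end{equation}

In step $n$, a $0$-block with left end $z(n)$ \emph{occupies} the cell $Q_{\lfloor z(n)\rfloor}$. Its \emph{window} is this cell together with the two cells on each side. The active nodes are those of all windows. We take $o\in Q_2$, which is always active.

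\emph{Step 3: good bricks.} A \emph{$k$-brick} is a $k$-block together with the steps $jT_k\le n<(j+1)T_k$, for some integer $j$. For $k\ge1$ it splits into $N_k$ sub-bricks. Its \emph{zone} consists of the cells whose index is within $2R_{k+1}$ of the left end of the block at $n=jT_k$. By~\eqref{eq:R}, the zone contains the zones of the sub-bricks. It also contains all cells within index distance $R_{k+1}$ of a cell occupied in the brick. A zone has at most $15wR_{k+1}$ nodes. By~\eqref{eq:count} with $q=5$, at most $24b^k\cdot15w=360wb^k$ of them are active in any one step.

A node is a \emph{straggler} at step $n$ if, for some $a\ge1$, it is active in step $n-1-a$ and has no recovery mark in steps $n-a,\dots,n-1$. Let $S_n$ consist of these nodes and of the nodes active in step $n-1$ or $n$. Only active nodes can become infected, so $S_n$ contains every node that is infected during step $n$.

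A $k$-brick is \emph{quiet} if
\begin{itemize}
\item each node of its zone has a recovery mark in the $T_k$ steps before the brick, and
\item at each step of the brick, the zone has fewer than $b^k$ stragglers.
\end{itemize}
At a given step, different nodes are stragglers independently, and the mean number in a zone is at most $720wb^k\ee^{-M}$. So a $k$-brick fails to be quiet with probability at most
\[
15wR_{k+1}\ee^{-MT_k}+T_k\big(2000w\,\ee^{-M}\big)^{b^k}.
\]
We have $T_k\ge b^k\ge\beta^k$ and $\log(T_kR_{k+1})=O(\beta^k)$. Fix $M$ so large that this bound is at most $\frac12\exp(-\nu\beta^k)$ for all $k\ge0$.

Let $\eta=\frac12\Delta^{-\ell_0}$. Choose $\lambda_0$ by Lemma~\ref{lem:relay} so that, for $\lambda\ge\lambda_0$, the event $\mathcal R$ for one window and one step fails with probability at most $\frac12\ee^{-\nu}$. None of these choices involves $c$, $d$ or $p$.

A $0$-brick is \emph{good} if it is quiet and $\mathcal R$ holds for its window and step. For $k\ge1$, a $k$-brick is good if it is quiet and fewer than $b/2$ of its sub-bricks are bad. Under the first condition of quietness, older marks do not affect the stragglers. Hence goodness is determined by the marks and arrows in the zone during the steps $(j-1)T_k\le n<(j+1)T_k$. By~\eqref{eq:count} with $q=8$, this region meets the regions of at most $3\cdot36=108$ bricks of the same level. So among any $b/2$ or more sub-bricks there are $m$ with disjoint regions.

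Let $\pi_k$ be the supremum of the probability that a $k$-brick is bad. Then $\pi_0\le\ee^{-\nu}$ and $\pi_k\le\frac12\exp(-\nu\beta^k)+(N_k\pi_{k-1})^m$. If $\pi_{k-1}\le\exp(-\nu\beta^{k-1})$, the last term is at most $\exp(-\frac32\nu\beta^k)$, because $m=2\beta$. By induction,
\begin{equation}\label{eq:pi}
\pi_k\le\exp(-\nu\beta^k).
\end{equation}

\emph{Step 4: exposed nodes.} A brick is \emph{working} if it is good and all bricks containing it are quiet. We claim that every cell $Q$ in the window of a working $0$-brick at step $n$ has an exposed node for $S=S_n$.

Let $Q_z$ be the occupied cell. By quietness, the cells within index distance $R_{k+1}$ of $z$ contain at most $721wb^k$ nodes of $S_n$, for each $k\ge0$. Let $B$ be the set of these nodes for $k=0$. It includes the window.

By (A2), some infinite self-avoiding path starts within distance $w$ of the center of $Q$ and avoids $B$. Join the center to its starting point by a shortest path. Since the ray is geodesic, this shortest path meets the ray only in $Q$. Let $y$ be its last node in $Q$. After erasing loops we have an infinite self-avoiding path from $y$ which meets $B$ only at $y$.

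At most $\ell_0$ nodes lie within distance $r_0$ of $B$. So within $\ell_0$ moves the path reaches a node $y'$ at distance more than $r_0$ from $B$. For $k\ge1$, this part of the path stays at distance at least $R_k-\ell_0\ge R_k/2$ from the cells whose index differs from $z$ by more than $R_k$. Now $P_{y'}(\tau_{\{i\}}<\infty)=G(y',i)/G(i,i)\le\Delta G(y',i)$. Therefore
\[
P_{y'}(\tau_{S_n}<\infty)\le721w\Delta\Big(\bar g(r_0)+\sum_{k\ge1}b^k\bar g(R_k/2)\Big)\le\frac12 .
\]
The walk from $y$ follows the path to $y'$ with probability at least $\Delta^{-\ell_0}$, so $y$ is exposed.

\emph{Step 5: transport of the infection.} A $0$-block \emph{carries} the infection at $n$ if its occupied cell has an infected node at time $nM$. A $k$-block carries it if more than half of its sub-blocks do. We prove the following by induction on $k$.
\begin{itemize}
\item[(a)] A block that carries the infection at the start of a working $k$-brick carries it at the end.
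\item[(b)] If two $k$-blocks touch throughout two simultaneous working bricks, and one carries the infection at the start, then both carry it at the end.
\end{itemize}
For $k=0$, Step 4 and Lemma~\ref{lem:relay} leave an infected node in each of the five cells of the window. These include the next occupied cells of the block and of a touching neighbor.

Let $k\ge1$. Good sub-bricks of a working brick are working. Divide the $T_k$ steps into $b$ rounds, each made of $2b$ periods of $\theta_k$. The one or two bricks under consideration have fewer than $b$ bad sub-bricks in total, so some round has none. In the carrying block, more than $b/2$ sub-blocks carry the infection at the start, and fewer than $b/2$ ever have a bad sub-brick. By (a) at level $k-1$, one of them carries it when that round begins.

In each period, any two consecutive sub-blocks touch throughout some sub-brick. By (a) and (b) at level $k-1$, all of the at most $2b$ sub-blocks carry the infection when the round ends. Those without bad sub-bricks keep it, and they are more than half in each block. This proves (a) and (b).

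\emph{Step 6: survival.} Let $\mathcal E$ be the event that, for every $k$, all bricks of the first $k$-block in the steps $0\le n<T_{k+1}$ are good. By~\eqref{eq:pi}, it fails with probability at most
\[
\sum_{k\ge0}N_{k+1}\pi_k\le\sum_{k\ge0}\exp(-\tfrac34\nu\beta^k)<\tfrac12 .
\]
On $\mathcal E$ all these bricks are working. We show that the first $k$-block then carries the infection at $n=T_k$, for every $k$. For $k=0$ this is (a). Suppose that it holds for $k-1$. By (a), the first $(k-1)$-block carries the infection at all positive multiples of $T_{k-1}$ up to $T_k$. The first $k$-brick has fewer than $b/2$ bad sub-bricks, so some round after the first has none. The argument of Step 5, applied to this round, gives the claim for $k$. Hence the epidemic survives on $\mathcal E$.
\end{proof}

\begin{remark}
On an infinite network, Theorem~\ref{thm:log} gives $\sup_{c,d}\Lambda=\infty$ whenever $\sup_{c,r}g_c(r)\log r=\infty$. In this sense the borderline decay of the Green function is $1/\log r$, and Theorem~\ref{thm:surv} comes within a factor $(\log r)^\varepsilon$ of it under (A2).
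\end{remark}

\subsection*{B. The square lattice}

\begin{theorem}\label{thm:plane}
On $\Z^2$ there are $\kappa,C,c_0>0$, depending only on $\mu$, such that for $c\ge c_0$ and $d\ge4c$,
\[
\kappa(\log c)^2\le\Lambda(c,d)\le C(\log c)^2 .
\]
\end{theorem}

\begin{proof}
For $r=\lceil c^{1/4}\rceil$, Lemma~\ref{lem:plane} gives $g_c(r)\ge\kappa\log c$. The lower bound follows from Theorem~\ref{thm:log}.

For the upper bound we join long thin crossings, as in~\cite{Durrett}. Identify the horizontal axis with $\Z$, and put $R=\lceil c^3\rceil$ and $w=\lceil20\log c\rceil$. Let $\theta$ be continuous with $\theta(0)=0$. Its slope on $[jR,(j+1)R]$ is $0$ for even $j$ and $1$ for odd $j$. The sets $Z_n=\{\pm\theta(n)\}+2R\Z$ trace an oriented hexagonal lattice in space-time, in which the slopes of consecutive edges differ by $1$. During $[n,n+1)$, the active nodes are the axis nodes within $3w$ of $Z_n$.

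Let $\eta=\kappa_1/(\log c)^2$, where $\kappa_1$ is the absolute constant found below. Call the site $(z,n)$ open if $\mathcal R([z-4,z+4],[n,n+1])$ holds. These events have a fixed range of dependence. By Lemmas~\ref{lem:relay} and~\ref{lem:perc}(i), for $\lambda\ge C(\log c)^2$ they dominate a percolation to which Lemma~\ref{lem:perc}(ii) applies.

An edge of the hexagonal lattice is the graph of an affine function $\zeta$ on $[jR,(j+1)R]$. Extend $\zeta$ affinely by $w$ time units at both ends. Call the edge good if
\begin{itemize}
\item on the extended range there is a path of open sites $(\zeta(n)+F(n),n)$ with $1\le F\le w$ and $|F(n+1)-F(n)|\le1$, and
\item every axis node within $3R$ of $\zeta(jR)$ has a recovery mark in every subinterval of $[(j-1)R,(j+2)R]$ of length $w$.
\end{itemize}
Apply Lemma~\ref{lem:perc}(ii) after a shear. An edge is then bad with probability $O(R2^{-w}+R^2\ee^{-w/2})$, which tends to $0$ as $c\to\infty$. The range of dependence between edges is bounded. So for large $c$, with positive probability, an infinite oriented path of good edges leaves the origin. We show that the epidemic with $\xi_0=\{1,\dots,w\}$ follows it.

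Let $(z,n)$, $n\ge0$, be a site on the open path of a good edge. Then $z$ is within $2w$ of some $z_1\in Z_n$, so $J=[z-4,z+4]$ is active. At most one other point $z_2\in Z_n$ lies within $2c^2$ of $z_1$; if there is none, put $z_2=z_1$. Let $B$ be the set of axis nodes within $4w$ of $z_1$ or $z_2$, and let $\mathcal D$ be the disc of radius $c^2$ around $z_1$. Any case in $\mathcal D$ during $[n,n+1]$ began at an active node at most $w$ time units earlier, so it lies in $B$. We may thus take $S=B\cup\mathcal D^c$ in Lemma~\ref{lem:relay}.

Put $D=|z_1-z_2|$ and
\[
\Psi(x)=\mathfrak a(x-z_1)+\mathfrak a(x-z_2)-\tfrac2\pi\log\big(w(w+D)\big)-C_1 .
\]
For a large absolute constant $C_1$, we have $\Psi\le0$ on $B$. A point at height $Hw$, $H\ge1$, is at distance at least $Hw$ from both $z_1$ and $z_2$, and at least $(w+D)/3$ from one of them. So $\Psi\ge1$ at this height if $H$ is a large absolute integer. Also $\Psi\le C\log c$ on $\mathcal D$ and its boundary. By optional stopping, the walk from height $Hw$ leaves $\mathcal D$ before hitting $B$ with probability at least $1/(C\log c)$.

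From $y\in J$, the walk moves up and reaches height $Hw$ before returning to the axis with probability $1/(4Hw)$. By Doob's inequality, it leaves $\mathcal D$ by time $c$ with probability $O(c^{-3})$. Hence $P_y(\tau_{S\setminus\{y\}}>c)\ge\kappa_1/(\log c)^2$, and all nodes of $J$ are exposed. Therefore, if $z$ is infected at time $n$, all of $J$ is infected at time $n+1$.

The open paths move by at most $2$ per unit time, so the infection travels along them. Consider two consecutive edges meeting at time $n_0$. The difference of their open paths changes sign on $[n_0-w,n_0+w]$ and varies by at most $3$ per unit time. At some time the two paths are therefore within distance $1$, and the infection passes to the second one. Thus it survives.
\end{proof}

\subsection*{C. Nonamenable networks}

A network is nonamenable if the bottom $\lambda_*$ of the spectrum of $L$ on $\ell^2(\mathcal V)$ is positive. In this case no special schedule is needed.

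\begin{theorem}\label{thm:nonam}
Consider the habit model with all nodes always active. If $\lambda(\lambda_*-\frac1{2c})>1$, then for all $d$ and $p$ the epidemic survives with positive probability from every sufficiently large finite set.
\end{theorem}

\begin{proof}
Let $h(0)=\mathbf 1_{\xi_0}$. Set $h=1$ on $\xi_t$, and let $\dot h=-\mu h-cLh$ off $\xi_t$, with no jump at recoveries. By comparison, $x\ge1-h$. So the total infection rate is at least $\lambda\Phi$, where $\Phi=\sum_{j\in\xi_t}(Lh)_j$. Each infection increases $\|h\|^2$ by at most $1$, and between events
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|h\|^2\le-c\,h^TLh+c\Phi\le-c\lambda_*|\xi_t|+c\Phi .
\]
Let $N_t$ be the number of cases up to time $t$. Let $\mathcal A_t$ and $\mathcal B_t$ be the integrated total infection and recovery rates. Integration gives
\[
\mathcal A_t\ge\lambda\big(\lambda_*\mathcal B_t-N_t/(2c)\big).
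\]
Fix $\varepsilon>0$. By the exponential martingale bounds for counting processes, the following holds for all $t$ with probability tending to $1$ as $|\xi_0|\to\infty$: $N_t\ge(1-\varepsilon)\mathcal A_t$, and the number of recoveries is at most $(1+\varepsilon)\mathcal B_t+\varepsilon|\xi_0|$. At an extinction time the number of recoveries equals $N_t\ge|\xi_0|$. This would give
\[
\frac1{1-\varepsilon}\ge\lambda\Big(\lambda_*\frac{1-\varepsilon}{1+\varepsilon}-\frac1{2c}\Big),
\]
which is false for small $\varepsilon$.
\end{proof}

\subsection{The recurrence criterion}

\begin{theorem}\label{thm:main}
For an infinite vertex-transitive network the following are equivalent.
\begin{itemize}
\item[(i)] The network is recurrent.
\item[(ii)] For all $\lambda>0$ and $p\in(0,1]$ there are $c,d$ for which the epidemic is contained with constant $16/p^2$.
\item[(iii)] $\sup_{c,d}\Lambda(c,d)=\infty$.
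\item[(iv)] In the habit model with $p=1$, one initial case and all nodes always active,
\[
\sup_\lambda\,\inf_{c,d}\,\E[\text{total number of cases}]<\infty .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Under (i), $g_c(0)=G_c(o,o)\to\infty$ as $c\to\infty$, so Theorem~\ref{thm:p} gives (ii). Clearly (ii) implies (iii) and (iv). It remains to show that both fail on a transient network.

By Lemma~\ref{lem:woess}, $G(i,j)\le C(1+\dist(i,j))^{-1/2}$, which implies (A1). Suppose that a finite set $B$ separates a ball of radius $w$ from infinity. Add to $B$ the components of its complement that meet the ball. The resulting finite set has at least $\kappa w^3$ nodes and at most $\Delta|B|$ boundary edges. Hence $|B|\ge\kappa w^2$, which implies (A2). By Theorem~\ref{thm:surv}, (iii) fails.

In the setting of (iv), $\xi_t$ increases until the first recovery. Up to that time, comparison with the stationary subsolution $P_i(\tau_B=\infty)$, for $B=\xi_t$, gives $x_i(t)\ge P_i(\tau_{\xi_t}=\infty)$. The capacity $\sum_{j\in B}\sum_ia_{ij}P_i(\tau_B=\infty)$ increases with $B$ and equals $1/G(o,o)$ for $B=\{o\}$. So the total infection rate is at least $\lambda/G(o,o)$. Hence $N$ cases occur before the first recovery with probability at least $1-N^2G(o,o)/\lambda$, for all $c$ and $d$. Thus (iv) fails.
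\end{proof}

\section{Examples}

The following examples apply the results analytically. No simulations are used.

\begin{exa}
On $\Z$, $G_c(0,j)=q^{|j|}/(q^{-1}-q)$, where $q\in(0,1)$ solves $q+q^{-1}=2+\mu/c$. Theorem~\ref{thm:log} with $r=\lceil\sqrt c\,\rceil$ gives $\Lambda(c,d)\ge\kappa\sqrt c\log c$ for large $c$ and $d\ge2c$.

The Green function of a ring or a two-dimensional torus is a sum of values of the Green function of $\Z$ or $\Z^2$. So for given $\lambda$ and $p$, Theorem~\ref{thm:p} provides one pair $(c,d)$ that contains the epidemic on all these networks. Even if all $N$ nodes are infected initially, the mean extinction time is $O(\log N)$.
\end{exa}

\begin{exa}
On $\Z^D$ with $D\ge3$, $\Lambda(c,d)$ is bounded by Theorem~\ref{thm:main}. For $D\ge4$ a schedule that is constant in time suffices. Let the active set be one axis, and let $S$ be this axis. The other $D-1$ coordinates of the walk are transient, so every axis node is exposed for a fixed $\eta$. Lemmas~\ref{lem:relay} and~\ref{lem:perc} then give survival for large $\lambda$, uniformly in $c$ and $d$.
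\end{exa}

\begin{exa}
On the $k$-regular tree, $\lambda_*=k-2\sqrt{k-1}$. For $k=4$ and any $c\ge1$, Theorem~\ref{thm:nonam} gives survival with all nodes active once $\lambda\ge28$. As $c\to\infty$ the required rate decreases to $1/(4-2\sqrt3)<1.87$. The square lattice has the same degree, and there every infection rate can be overcome.
\end{exa}

\section{Conclusions}

We have studied infection-triggered pinning as a means of ending a stochastic SIS epidemic, when the target behavior gives full protection. On recurrent transitive networks, any positive detection probability suffices at every infection rate, provided that coupling and gain are strong enough. On transient transitive networks, no coupling and gain guarantee eradication beyond a finite infection rate. In the plane, with all cases pinned, the worst-case threshold has order $(\log c)^2$. The coupling needed at a large rate $\lambda$ is therefore $\exp(\Theta(\sqrt\lambda))$.

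On amenable networks our survival results use a chosen schedule. We have not determined whether, on $\Z^3$ with all individuals always active, some finite infection rate survives every coupling and gain.

\end{document}
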